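# DIFFUSION NETWORKS, FEEDFORWARD MODELS, AND THE ONSAGER THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marks and Movellan (2001) proved that linear restricted diffusion networks, which are feedback models, generate the same distributions as factor analysis, which is feedforward. In this paper we prove a nonlinear counterpart that also controls the time needed to reach equilibrium. Take any Boolean circuit driven by random bits and observed in Gaussian noise. Its output is within total variation $\varepsilon$ of the observable marginal of a sparse restricted diffusion network with linear and tanh units, provided both layers may contain unobserved units. The size and relaxation time of the network are polynomial in the circuit size, the signal-to-noise ratio and $1/\varepsilon$. The converse simulation also holds. The proof rests on a sharp threshold for Boltzmann machines on the square grid with weights at most $\beta$. These machines reproduce every circuit with polynomial size and mixing time, up to error $\varepsilon$ and a fixed rate of independent output flips, if and only if $\beta>\frac12\log(1+\sqrt2)$.

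## 1. INTRODUCTION

Marks and Movellan (2001) showed that a two-layer network of linear units with symmetric connections has the same observable distributions as a factor analyzer. They suggested that nonlinear relatives of factor analysis could be built from similar circuitry. This raises a general question: which feedforward generative models can be replaced by a symmetric network that is simply left to settle?

Much is known about representation alone. Restricted Boltzmann machines of exponential size are universal approximators (Le Roux & Bengio, 2008). Markov random fields with hidden nodes can encode circuits (Bogdanov, Mossel & Vadhan, 2008), and the planar Ising model with fields can simulate all other spin models (De las Cuevas & Cubitt, 2016; see also Reinhart & De les Coves, 2026). The first three results use hard constraints or unbounded weights, and give no polynomial bound on the time to reach equilibrium. Strong constraints typically create energy barriers. The resulting tension between expressiveness and mixing has motivated hardware that runs a sequence of simple machines in place of a single one (Jelinčič et al., 2026).

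Our main result is that, up to polynomial factors and a small total variation error, a single network suffices. We first treat Boltzmann machines on the square grid whose weights are bounded by a constant $\beta$. If $\beta$ exceeds the critical coupling of Onsager (1944),

$$\beta_c=\tfrac12\log(1+\sqrt2),\tag{1}$$

every circuit with a suitable fixed output noise is approximated by such a machine, which mixes in polynomial time from every initial state. If $\beta\le\beta_c$, even a model with one binary factor is out of reach. We then deduce that restricted diffusion networks that settle in polynomial time, with unobserved units allowed in both layers, approximate the same distributions as feedforward models of polynomial size. To our knowledge, these are the first universality results for such networks that combine polynomial size, bounded weights and polynomial mixing.

## 2. DIFFUSION NETWORKS

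We consider networks of $N$ units governed by

$$dX(t)=-\nabla\phi(X(t))\,dt+\sqrt2\,dB(t),\qquad \phi(x)=\tfrac12x^Tax-b^Tx-\sum_{j\in\mathcal H}\log\cosh x_j,\tag{2}$$

where $a$ is symmetric and positive definite. Units in $\mathcal H$ have a tanh self-connection, and the others are linear. We call this a restricted diffusion network (RDN) if the units form two layers without lateral connections, with the $n$ observable units in the first layer and $\mathcal H$ in the second. Unlike Marks and Movellan, we allow unobserved units in the first layer. The network is *$\kappa$-bounded* if the eigenvalues of $a$ lie in $[1/\kappa,\kappa]$ and all $|b_i|\le\kappa$.

Expanding each cosh shows that the limit density $\pi\propto e^{-\phi}$ is a mixture of the Gaussians $\mathcal N(a^{-1}(b+s),a^{-1})$, where $s\in\{\pm1\}^{\mathcal H}$ is padded with zeros. In particular, $\mathrm E_\pi\|X\|^2$ is polynomially bounded in $N$ and $\kappa$.

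The *relaxation time* is the least $\tau$ such that $\mathrm{Var}_\pi f\le\tau\,\mathrm E_\pi\|\nabla f\|^2$ for all $f$. It controls settling from any initial state. Since $\nabla^2\phi\succeq-I$, the Harnack inequality of Wang (1997) gives $(P_1f(x))^2\le e^{2\|x-y\|^2}P_1(f^2)(y)$ for the transition semigroup $P_t$. Integrating in $y$ and applying Jensen's inequality bounds the $L^2(\pi)$ norm of the density at time 1. Hence, for $t\ge1$,

$$\|P_t(x,\cdot)-\pi\|_{TV}\le\exp\big(\mathrm E_\pi\|x-X\|^2-(t-1)/\tau\big).\tag{3}$$

Throughout, "within $\varepsilon$" refers to total variation, and $0<\varepsilon<1/2$.

### 2.1. Grid machines

A *grid machine* is a Boltzmann machine with units $x_i=\pm1$ on a rectangle of $\mathbb Z^2$ and law

$$\mu(x)\propto\exp\Big(\sum_{i\sim j}J_{ij}x_ix_j+\sum_ih_ix_i\Big),\tag{4}$$

where the first sum is over nearest-neighbor bonds. It has *weights at most $\beta$* if all $|J_{ij}|,|h_i|\le\beta$. Each unit is resampled from its conditional law at rate one.

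For any positive law $\mu$ on spin configurations, let $\mathcal E(f)=\sum_i\mathrm E\,\mathrm{Var}(f\mid x_j,\,j\ne i)$. The relaxation time $\tau(\mu)\ge1$ is the least constant with $\mathrm{Var}f\le\tau(\mu)\mathcal E(f)$ for all $f$. From any start, the distance to equilibrium at time $t$ is at most $e^{-t/\tau(\mu)}/\sqrt{\min\mu}$. A grid machine with bounded weights, polynomial size and polynomial relaxation time therefore mixes in polynomial time.

### 2.2. Comparing relaxation times

The following facts are standard in form. Part (e) is the cutwidth bound of Berger, Kenyon, Mossel and Peres (2005).

**Lemma 1 :**

(a) If $\max(\nu/\mu)\le\Lambda\min(\nu/\mu)$, then $\tau(\nu)\le\Lambda\tau(\mu)$.

(b) Taking a marginal does not increase $\tau$. For a product law, $\tau$ is the maximum over the factors.

(c) Let $\nu(s,x)$ have marginal $\mu(s)$ on $N$ spins. Suppose that $\tau(\nu(\cdot\mid s))\le\tau_1$ for all $s$, and that flipping one spin of $s$ changes $\nu(s,x)$ by a factor of at most $\Lambda$. Then $\tau(\nu)\le7N\Lambda^2\tau_1\tau(\mu)$.

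(d) Let $X\sim\mu$ have $N$ spins, and let $U$ be a random configuration independent of $X$. If each $W_j=(X_{\le j},U_{>j})$, $0\le j\le N$, has law at most $\Lambda\mu$, then $\tau(\mu)\le4N\Lambda$.

(e) If, for each $j$, $\log\mu$ is uniformly within $\omega$ of a function of $x_{\le j}$ plus a function of $x_{>j}$, then $\tau(\mu)\le4Ne^{6\omega}$.

**Proof :** Both $\mathrm{Var}f$ and the terms of $\mathcal E(f)$ are minimum mean square errors, which gives (a). Further conditioning reduces expected variance, which gives the first part of (b). The second part follows from the Efron–Stein inequality. For the rest we use

$$\mathcal E(f)\le\sum_{\{x,x'\}}\min(\mu(x),\mu(x'))\,(f(x)-f(x'))^2\le2\mathcal E(f),\tag{5}$$

where the sum is over pairs differing in one spin.

For (c), let $g(s)=\mathrm E(f\mid s)$. For neighbors $s,s'$ we have $\nu(\cdot\mid s)\le\Lambda^2\nu(\cdot\mid s')$. By Cauchy–Schwarz,

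$$(g(s)-g(s'))^2\le2\sum_x\nu(x\mid s)(f(s,x)-f(s',x))^2+2\Lambda^2\,\mathrm{Var}(f\mid s').$$

Also $\mathrm E\,\mathrm{Var}(f\mid s)\le\tau_1\mathcal E(f)$. Equation 5 now gives $\mathrm{Var}\,g\le\tau(\mu)(4\Lambda+2N\Lambda^2\tau_1)\mathcal E(f)$. Adding the last two bounds proves (c).

For (d), $\mathrm{Var}f\le\mathrm E(f(X)-f(U))^2\le N\sum_j\mathrm E(f(W_j)-f(W_{j-1}))^2$. The configurations $W_j,W_{j-1}$ differ at most in spin $j$, and they equal $x,x'$ with probability at most $\Lambda\min(\mu(x),\mu(x'))$. Apply Equation 5.

For (e), $\mu$ is within a factor $e^{2\omega}$ of a product law across each cut. The product of its two marginals is thus at most $e^{6\omega}\mu$. Apply (d) with $U\sim\mu$. $\square$

## 3. FEEDFORWARD MODELS

A *circuit* of size $L$ is a sequence of $L$ binary nodes. Each node is either an independent fair coin or a function of at most two earlier nodes. Its output $Y\in\{\pm1\}^n$ consists of $n$ distinct nodes. For $0<\theta\le1$, we write $Y^\theta$ for the result of flipping each coordinate of $Y$ independently with probability $(1-\theta)/2$.

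Some output noise is unavoidable in a grid machine with bounded weights, since no unit is determined by its neighbors. To recover $Y$ itself with probability $1-\varepsilon$, one can repeat each output $O(\theta^{-2}\log(n/\varepsilon))$ times and take majorities.

For continuous data, a *feedforward model* is

$$\tilde O=F(\tilde H)+\sigma Z.\tag{6}$$

Here $\tilde H$ is the vector of coins of a circuit of size $L$, whose outputs give $F(\tilde H)\in[-M,M]^n$ in fixed-point binary. The vector $Z$ is an independent standard Gaussian, and $0<\sigma\le1\le M$. Equation 6 is factor analysis with the loading matrix replaced by an arbitrary finite-precision computation of any depth.

## 4. MACHINES WITH LOGARITHMIC WEIGHTS

We first allow the weights to grow slowly. The computation is given a clock that occasionally switches off, so that it can be undone one step at a time. This idea descends from Brownian computation (Bennett, 1982) and from the walk on partial solutions of Sinclair and Jerrum (1989).

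**Lemma 2 :** For every circuit of size $L$ there is a grid machine with $O(L^2)$ units, weights $O(\log(L/\varepsilon))$ and relaxation time $(L/\varepsilon)^{O(1)}$, in which $n$ units have joint law within $\varepsilon$ of $Y$.

**Proof :** *Sweeping.* Store the nodes on a tape of $L$ cells. A head with a two-bit register sweeps back and forth, visiting every cell in each sweep. One sweep loads the arguments of a node, and the next writes its value or a fair coin. This takes $T=2L^2$ steps. Step $t$ reads the register and one tape symbol, and produces their new values $y_t\in\{\pm1\}^3$.

*The clock.* Put $\eta=\varepsilon/(4T)$. Add clock spins $c_t$, with $c_0$ fixed to "on" and with $c_t\ne c_{t-1}$ independently with probability $\eta$. If $c_t$ is off, $y_t$ is uniform. If $c_t$ is on, $y_t$ follows the program with probability $1-\eta$ and is otherwise uniform. The law of $(c_1,y_1,\dots,c_T,y_T)$ is a product $\mu_0=\prod_tq_t$ of conditional probabilities $q_t\in[\eta^2/8,1]$, each involving at most eight spins. The output on the final tape is within $2T\eta$ of $Y$.

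Let $U$ have all clock spins off and all $y_t$ uniform. Take any prefix of the $4T$ spins, ending in step $t\ge0$, and any continuation $u$ that $U$ can take. Given the prefix, $\mu_0$ assigns to $u$ probability at least

$$\frac{\eta^2}{8}\cdot\eta(1-\eta)^T\cdot8^{-(T-t)}.\tag{7}$$

The three factors account for the rest of step $t$, the later clock spins, and the later data. The probability of $u$ under $U$ is at most $8^{-(T-t)}$. Lemma 1(d) applies with $\Lambda=16/\eta^3$, so $\tau(\mu_0)\le256T/\eta^3$.

*The layout.* Give each step a square tile, with one row of tiles per sweep. Place the tape symbol it writes on its top side. Place its clock and register outputs on the side shared with the next step (any free side for the last step). All arguments of $q_t$ then lie on the boundary of tile $t$.

We realize $q_t$ by penalties, as in De las Cuevas and Cubitt (2016), using 0/1 variables. Take a NAND circuit that computes, for each assignment $v$ of the arguments, its indicator $z_v$. Draw it upward from a row of inputs, and replace each crossing by a planar NAND crossover (McColl, 1981). Deform the drawing into the tile, with each input joined to its boundary spin.

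Give every gate its own three variables $y,y',z$ and the penalty

$$yy'+(1-z)(3-2y-2y'),$$

and give every connection the penalty $(z-z')^2$. Each penalty is zero when its constraint holds and at least one otherwise. The interaction graph is planar. It can therefore be drawn on a fine grid, with each interior variable replaced by a connected set of sites tied by equality penalties. Only finitely many drawings are needed, so the tiles have constant size. Unused sites are left uncoupled.

Let $E$ be the total penalty in the tile, and give the tile the weight $\exp(-\Gamma E+\sum_vz_v\log q_t(v))$. For boundary values $v$, exactly one assignment of the used interior sites has $E=0$, and its weight is $q_t(v)$. Each of the $O(1)$ others has weight at most $e^{-\Gamma}$. For a suitable $\Gamma=O(\log(1/\eta))$, summing out the interior gives a value in $[q_t(v),(1+\eta)q_t(v)]$.

The boundary spins thus have law within $2T\eta$ of $\mu_0$, so the total error is at most $4T\eta=\varepsilon$. By Lemma 1(a), their relaxation time is at most $2\tau(\mu_0)$. Given these spins the tiles are independent, and each has relaxation time $\eta^{-O(1)}$ by comparison with the uniform law. Lemma 1(b, c) finishes the proof. $\square$

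## 5. MACHINES WITH BOUNDED WEIGHTS

We now replace each strongly coupled spin by a ferromagnetic region of width $m$. Using the phase of a subsystem as a spin is familiar from hardness reductions (Sly, 2010). Here $m$ will be logarithmic, so that each region still relaxes in polynomial time. We also need approximations that hold multiplicatively for every configuration, since rare configurations could otherwise trap the dynamics.

In Sections 5.1–5.3, $\beta>\beta_c$ is fixed, constants depend only on $\beta$, and $m$ is a sufficiently large odd integer. The dual coupling $\beta^*$, defined by $\tanh\beta^*=e^{-2\beta}$, satisfies $\beta^*<\beta_c$.

### 5.1. Wires

A *wire* is a strip of $\ell-1$ columns of $m$ spins, with free sides, joining two end columns $y,y'$. All its bonds equal $\beta$, and it has no biases. Let $K(y,y')$ be its partition function, omitting the bonds inside the end columns. We show that a wire transmits essentially one bit.

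**Lemma 3 :** There are $\ell=O(m)$ and positive functions $w_+,w_-$, with $w_-(y)=w_+(-y)$ and $\max w_\pm/\min w_\pm\le e^{O(m)}$, such that

$$\tilde K(y,y')=\sum_{s=\pm1}w_s(y)w_s(y')\quad\text{satisfies}\quad|\tilde K/K-1|\le e^{-m}.\tag{8}$$

**Proof :** Let $V_1(y,y')=\exp(\beta\sum_iy_iy_i')$, let $V_2$ be diagonal with entries $\exp(\beta\sum_{i<m}y_iy_{i+1})$, and put $V=V_2^{1/2}V_1V_2^{1/2}$. Then $K=V_2^{-1/2}V^\ell V_2^{-1/2}$.

We use the spinor diagonalization of Kaufman (1949). Conjugation by $V_1$ and $V_2$ acts on the $2m$ Jordan–Wigner generators through positive Hermitian matrices $R_1$ and $R_2$. The eigenvalues of $R_1$ are $e^{\pm2\beta^*}$. Those of $R_2$ are $e^{2\beta}$ and $e^{-2\beta}$, each $m-1$ times, and 1 twice. Write the eigenvalues of $R=R_2^{1/2}R_1R_2^{1/2}$ as $e^{\pm\gamma_k}$, with $0\le\gamma_1\le\dots\le\gamma_m$. Then the eigenvalues of $V/\|V\|$ are $\exp(-\sum_{k\in S}\gamma_k)$ for $S\subseteq\{1,\dots,m\}$, with eigenvectors of parity $(-1)^{|S|}$ under $y\mapsto-y$.

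Since $R\succeq e^{-2\beta^*}R_2$, we have $\gamma_2\ge2(\beta-\beta^*)>0$. Rescale so that $\|V\|=1$. There are then a positive even $\psi_0$ and a real odd $\psi_1$ with

$$\big|V^\ell(y,y')-\psi_0(y)\psi_0(y')-e^{-\gamma_1\ell}\psi_1(y)\psi_1(y')\big|\le e^{-2(\beta-\beta^*)\ell}.\tag{9}$$

Any two entries of $K$ have ratio at most $e^{4\beta m}$, and any two entries of $V^\ell$ have ratio at most $e^{6\beta m}$. The largest entry of $V^\ell$ is at least $2^{-m}$. Taking $\ell$ to be a large multiple of $m$ therefore makes the relative error in Equation 9 at most $e^{-m}$. This gives Equation 8 with

$$w_s=V_2^{-1/2}\big(\psi_0+s\,e^{-\gamma_1\ell/2}\psi_1\big)/\sqrt2 .$$

Now $w_++w_->0$ and $2w_+(y)w_-(y)=\tilde K(y,-y)>0$, so both functions are positive. The same identity, together with $w_s(y)^2\le\tilde K(y,y)$, gives $\max w_\pm/\min w_\pm\le2\max\tilde K/\min\tilde K\le e^{O(m)}$. $\square$

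### 5.2. Blocks

A *block* is a rectangle of spins with wires attached along its sides. Replacing every $K$ by $\tilde K$ introduces one latent spin $s$ per wire, which we call a *port*. Given the ports, the blocks are independent. Summing out a block, together with its factors $w_s$, leaves a positive function $\Phi$ of its ports with $\max\Phi/\min\Phi\le e^{O(m)}$.

A block is *plain* if all its bonds equal $\beta$ and it has no biases. We use four kinds of block, three of which have a parameter $t\in[-\beta,\beta]$.

- A *hub* is a plain $5m\times5m$ block with up to six wires. These attach to the middle fifth of each side and to the two outer fifths of the top side.
- A *coupler* is an $m\times m$ block with wires on two opposite sides. It is plain, except that the bonds between its central column and the next one equal $t$.
- A *bias block* is obtained from a plain $m\times m$ block with one wire. Keep only the columns strictly between the wire and the center, and put bias $t$ on the last of them.
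- A *readout* is an $m\times m$ block with one wire. It is plain, except that the four bonds at its center $z$ equal $t$.

**Lemma 4 :** There are constants $c,\theta>0$ with the following properties.

(a) After negating some ports, a hub satisfies $\Phi(s)\le e^{-cm}\Phi(1,\dots,1)$ for every nonconstant $s$. Also $\Phi(-s)=\Phi(s)$.

(b) For any $|J|,|h|\le cm$, some coupler has $\Phi\propto e^{Jss'}$, and some bias block has $\Phi\propto e^{hs}$.

(c) For either choice of sign, some readout has constant $\Phi$ and $\mathrm E(x_z\mid s)=\pm\theta s$.

**Proof :** Consider a test system made of one plain block and its wires, each ending in a plain $m\times m$ block. We use its random-cluster representation (Grimmett, 2006). Bonds with equal spins are opened independently with probability $1-e^{-2\beta}$. Given the open bonds, the clusters have independent fair spins.

The duals of the closed bonds form a random-cluster model at $\beta^*<\beta_c$. In that model, even with wired boundary conditions, the center of a box of radius $j$ is joined to its boundary with probability at most $e^{-c_0j}$ (Duminil-Copin, Raoufi & Tassion, 2019). By comparison of boundary conditions, this bound holds for dual paths in any box inside our system.

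Join the centers of the blocks by a tree of lattice paths along the axes of the wires, so that the $m\times m$ square around each of its $O(m)$ points lies in the system. Put $r=\lfloor m/20\rfloor$ and use the sup norm. For $z$ on the tree, let $E_z$ be the event that an open circuit surrounds $z$ between distances $2r$ and $3r$, and an open path runs from distance $r$ to distance $4r$. If $E_z$ fails, there is a dual path of diameter at least $r-1$ within distance $4r+1$ of $z$. Thus all the $E_z$ hold with probability $1-e^{-\Omega(m)}$. When they do, all these circuits are connected, because the path for $z$ crosses the circuits of $z$ and of its neighbors.

For each block, let $D$ be the spin of the first such circuit around its center, in some fixed ordering, and let $D=0$ if there is none. This variable depends only on the spins and open bonds of that block. Replacing $K$ by $\tilde K$ changes their joint law by $O(e^{-m})$. So, in the model with ports, all the $D$'s are equal and nonzero with probability at least $1-\delta$, where $\delta=e^{-\Omega(m)}$.

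(a) Take the hub as the central block, with variable $D$. Let $D'$ belong to the end block across a port $s$. The two are independent given $s$. By spin-flip symmetry, $\mathrm E(D\mid s)=us$ and $\mathrm E(D'\mid s)=u's$ for some $|u|,|u'|\le1$. Hence

$$|u|\ge uu'=\mathrm E(DD')\ge1-2\delta,\tag{10}$$

and $D=\mathrm{sign}(u)s$ with probability at least $1-2\delta$. The ports therefore agree, up to fixed signs, with probability at least $1-12\delta$. By symmetry the end blocks contribute constant factors, so the law of the ports is proportional to the hub's $\Phi$, which is even. This proves (a).

(b) For a coupler, symmetry gives $\Phi\propto e^{J(t)ss'}$. The function $J(t)$ is continuous, and flipping one half of the block shows that it is odd. At $t=\beta$ the argument for (a) gives $|J(\beta)|\ge cm$. Apply the intermediate value theorem.

For a bias block, $\Phi\propto e^{h(t)s}$ with $h$ continuous and odd. At $t=\beta$ it is a plain block whose deleted columns are frozen at $+1$. Freezing only increases the probability of the increasing events $E_z$, and every circuit around the center meets the frozen columns. The end block therefore has $D'=1$ with probability at least $1-\delta$. Since $\mathrm E(D'\mid s)=u's$, we get $|\mathrm Es|\ge1-2\delta$. Thus $|h(\beta)|\ge cm$, and the same argument applies.

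(c) Symmetry makes $\Phi$ constant and gives $\mathrm E(x_z\mid s)=u(t)s$, with $u$ continuous and odd. Take $t=\beta$. If the box of radius $j_0$ around $z$ is not joined to distance $4r$, a dual circuit surrounds it. That circuit crosses the positive axis at some distance $j\in[j_0,4r]$ and reaches distance $j$ from the crossing point. For a large constant $j_0$, the sum of the probabilities of these events is at most $1/2$.

Each bond is open with conditional probability at least $\tanh\beta$. By the FKG inequality, with probability at least a constant $2\theta>0$, the small box is fully open and is joined to distance $4r$. Now $\mathrm E(x_zD')$ is the probability that $z$ is joined to the circuit defining $D'$, which is at least $2\theta-e^{-\Omega(m)}$. In the model with ports it equals $u(\beta)u'$. Hence $|u(\beta)|\ge\theta$, and (c) follows by continuity. $\square$

### 5.3. Assembly

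**Lemma 5 :** Let $\nu$ be a grid machine with $N$ units and weights at most $\omega$, and let $S\sim\nu$. Suppose $m\ge C(\omega+\log(N/\varepsilon))$ for a sufficiently large constant $C$. There is a grid machine $\mu$ with weights at most $\beta$, $O(Nm^2)$ units and $\tau(\mu)\le e^{O(m)}\tau(\nu)$, in which $N$ units have joint law within $\varepsilon$ of $S^\theta$.

**Proof :** Replace each unit $i$ of $\nu$ by a hub. Join neighboring hubs by a wire, a coupler and another wire. Attach a bias block and a readout to the two remaining wires of each hub. These fit in the gap above it. Set all other bonds and biases of the grid to zero.

Every wire meets exactly one hub, so we may choose the signs of the ports as in Lemma 4(a). Tune the couplers and bias blocks to the parameters of $\nu$. Tune the readout of hub $i$ so that its center has conditional mean $\theta u_i$, where $u_i$ denotes its port.

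Consider the joint law of the ports, with the blocks summed out. Call hub $i$ *consistent* if all its ports equal $u_i$. If every hub is consistent, the weight is proportional to $\nu(u)$. Making one hub inconsistent, with $u$ and all other hubs fixed, multiplies the weight by at most $e^{10\omega-cm}$. There are fewer than 32 ways to do so. Put $\zeta=32e^{10\omega-cm}$. Up to normalization, the marginal weight of $u$ lies in

$$\big[\nu(u),\,(1+\zeta)^N\nu(u)\big].\tag{11}$$

For large $C$ we have $\zeta\le\varepsilon/(8N)$. The law of $u$ is then within $\varepsilon/2$ of $\nu$, and its relaxation time is at most $2\tau(\nu)$. Given the ports, the readout centers are independent with means $\theta u_i$. Restoring $K$ in the at most $6N$ wires changes the law of the block spins by at most $\varepsilon/2$, by Equation 8. This proves the accuracy claim.

To bound the relaxation time, we restore the remaining variables in four stages.

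First we add the other ports. Given $u$, regard the remaining ports of each hub as a single variable. Whatever its four neighbors do, the hub is consistent with probability at least $1-\zeta\ge7/8$. Each neighbor thus changes its conditional law by at most $1/8$ in total variation. When these influences sum to at most $1/2$, the Poincaré inequality under Dobrushin's condition (Wu, 2006) gives $\mathrm{Var}f\le2\sum_i\mathrm E\,\mathrm{Var}(f\mid\text{other hubs})$. Each single-hub conditional law has relaxation time $e^{O(m)}$, by comparison with the uniform law. So Lemma 1(c) applies with $\Lambda,\tau_1\le e^{O(m)}$.

Second we add the block spins. Given the ports, the blocks are independent. Ordering a block row by row cuts $O(m)$ bonds at a time, and its factors $w_s$ vary by $e^{O(m)}$. By Lemma 1(b, e), part (c) applies again with $\Lambda,\tau_1\le e^{O(m)}$.

Third we sum out the ports and replace $\tilde K$ by $K$. By Lemma 1(a, b), this costs a constant factor.

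Fourth we add the interiors of the wires and the unused sites. Given the blocks these are independent, and each wire has cutwidth $O(m)$, so Lemma 1(b, c, e) applies once more.

Since $N\le e^m$, each stage costs a factor $e^{O(m)}$. $\square$

### 5.4. The threshold

To show that $\beta>\beta_c$ is necessary, we must rule out any help from biases or from couplings of mixed sign. Write $\langle\cdot\rangle_{J,h}$ for expectation under Equation 4 on an arbitrary finite graph. For $J,h\ge0$ the next inequality is due to Ding, Song and Sun (2023). We adapt their induction to arbitrary signs. By Griffiths' inequalities, its right side is nondecreasing in every $|J_{ij}|$ and $|h_i|$.

**Lemma 6 :** For all real $J,g,h$ and every site $o$,

$$\big|\langle x_o\rangle_{J,g+h}-\langle x_o\rangle_{J,g-h}\big|\le2\langle x_o\rangle_{|J|,|h|}.\tag{12}$$

**Proof :** We induct on the number of sites, and then on the number of nonzero entries of $h$. The case $h=0$ is trivial, so choose $v$ with $h_v\ne0$.

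Let $A(t)$ be $\langle x_o\rangle_{|J|,|h|}$ with $|h_v|$ replaced by $t\in[0,\infty]$. In that model $\langle x_v\rangle=\tanh(\alpha_0+t)$ for some $\alpha_0\ge0$, and $A(t)$ is affine in $\langle x_v\rangle$. Therefore

$$A(|h_v|)=\lambda_0A(0)+(1-\lambda_0)A(\infty),\qquad\lambda_0=\frac{1+e^{2\alpha_0}}{1+e^{2\alpha_0+2|h_v|}}.\tag{13}$$

Now vary the biases at $v$ in the two signed models. Let $y$ be the probability of $x_v=-1$ in the first, and $z$ the probability of $x_v=+1$ in the second. The difference $\Delta$ of the two means of $x_o$ is affine in $(y,z)$.

Let $C_t$ be the curve $(1-y)(1-z)=e^{4t}yz$, which joins $(1,0)$ to $(0,1)$ in the unit square. With a common bias $\gamma$ at $v$, the two means of $x_v$ have the form $\tanh(\gamma+\gamma_0\pm\alpha)$. As $\gamma$ varies, $(y,z)$ traces $C_\alpha$. The actual biases give a point $Q\in C_{\alpha'}$, where $\alpha'=\alpha+h_v$. Exchanging the two models if necessary, assume $\alpha'\ge0$.

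The induction hypothesis gives three facts.

- We have $|\Delta|\le2A(0)$ on $C_\alpha$, and hence on its chord $C_0$.
- Taking $v$ in place of $o$ and $\gamma=-\gamma_0$ gives $|\alpha|\le\alpha_0$.
- We have $|\Delta(0,0)|\le2A(\infty)$. This is trivial if $o=v$. Otherwise, fixing $x_v$ to opposite values deletes $v$ and replaces each $h_i$ by $h_i+J_{iv}$.

Along the ray from the origin through $Q$, the ratio $k=4yz/(y+z)^2\in(0,1]$ is constant. For $t\ge0$, the ray meets $C_t$ where $y+z$ equals

$$\rho_k(t)=\frac{2}{1+\sqrt{1+k(e^{4t}-1)}}.$$

If $\alpha'\le\alpha$, then $Q$ lies on this ray between $C_\alpha$ and $C_0$. Hence $|\Delta(Q)|\le2A(0)\le2A(|h_v|)$.

Otherwise put $\bar\alpha=\max(\alpha,0)$. Then $Q=\lambda\bar Q$, with $\bar Q\in C_{\bar\alpha}$ and $\lambda=\rho_k(\alpha')/\rho_k(\bar\alpha)\le1$. The quantity

$$k\,\partial_k\log\big(1+\sqrt{1+k\xi}\big)=\tfrac12\big(1-(1+k\xi)^{-1/2}\big)$$

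increases with $\xi\ge0$, so $\lambda$ is smallest at $k=1$. Since $\bar\alpha\le\alpha_0$ and $\alpha'-\bar\alpha\le|h_v|$, we get $\lambda\ge(1+e^{2\bar\alpha})/(1+e^{2\alpha'})\ge\lambda_0$. Finally, $A(0)\le A(\infty)$ and Equation 13 give

$$|\Delta(Q)|\le2\lambda A(0)+2(1-\lambda)A(\infty)\le2A(|h_v|).\qquad\square$$

We can now determine which weight bounds allow a grid machine to replace a circuit.

**Theorem 1 :**

(a) Let $\beta>\beta_c$. There are $\theta,C>0$, depending only on $\beta$, with the following property. For every circuit of size $L$ and every $\varepsilon$, there is a grid machine with weights at most $\beta$, and with size and relaxation time at most $(L/\varepsilon)^C$, in which $n$ distinct units have joint law within $\varepsilon$ of $Y^\theta$.

(b) Let $\beta\le\beta_c$ and $0<\theta\le1$, and let $Y$ consist of $n$ copies of one fair coin. If $n$ is large enough in terms of $\theta$, no grid machine with all $|J_{ij}|\le\beta$ has $n$ distinct units with law within $\theta^2/8$ of $Y^\theta$. This holds for every size, every choice of biases and every relaxation time.

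**Proof :** For (a), apply Lemma 2 and then Lemma 5, each with error $\varepsilon/2$, taking $m=O(\log(L/\varepsilon))$.

For (b), any two of the $n$ units would have covariance at least $\theta^2-\theta^2/4-\theta^4/16>\theta^2/2$. Conditioning on $x_j=\pm1$ adds biases $\pm J_{ij}$ to the other sites, so Lemma 6 gives

$$|\mathrm{Cov}(x_i,x_j)|\le\tfrac12\big|\mathrm E(x_i\mid x_j=1)-\mathrm E(x_i\mid x_j=-1)\big|\le\langle x_ix_j\rangle_{|J|,0}.\tag{14}$$

By Griffiths' inequalities, the right side is at most the two-point function of the infinite square lattice at $\beta_c$. This tends to zero with distance, because the spontaneous magnetization vanishes at $\beta_c$ (Yang, 1952). But among $n$ distinct sites, two are at distance at least $\sqrt n-1$. $\square$

## 6. FEEDFORWARD MODELS AND DIFFUSION NETS

Consider sequences $(p_n)$, where $p_n$ is a distribution on $\mathbb R^n$. Let $\mathcal F$ contain the sequences such that, for all $n$ and $\varepsilon$, $p_n$ is within $\varepsilon$ of a feedforward model with $L$, $M$ and $1/\sigma$ bounded by a fixed polynomial in $n/\varepsilon$. Define $\mathcal D$ in the same way, using the observable marginals of $\kappa$-bounded RDNs with $N$, $\kappa$ and $\tau$ polynomially bounded.

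**Theorem 2 :** $\mathcal D=\mathcal F$. Moreover, there is an absolute constant $C$ such that every feedforward model is within $\varepsilon$ of the observable marginal of a $\kappa$-bounded RDN with at most $C$ connections per unit and

$$\kappa\le C(M/\sigma)^C,\qquad N,\ \tau\le\big(LM/(\sigma\varepsilon)\big)^C.\tag{15}$$

In particular, the degree and $\kappa$ depend on neither the circuit nor the accuracy.

**Proof :**

[⇒] : $\mathcal F\subset\mathcal D$. Take $\theta$ from Theorem 1(a) with $\beta=1$. Let $k$ be the least power of two exceeding $20nM^2/(\theta\sigma\varepsilon)^2$. Extend the circuit by comparisons so that it outputs, for each $i$, a group of $k$ spins whose average is within $2/k$ of $F_i/M$. Let $\mu$, with parameters $J,h$ and $N_0$ units, be the grid machine for this circuit with error $\varepsilon/2$.

Define $G_i(s)$ as $M/\theta$ times the average of the $i$th group of output spins of $\mu$. Under the exact noisy output law, $\mathrm E\|G-F\|^2\le5nM^2/(\theta^2k)\le(\sigma\varepsilon/2)^2$. Two Gaussians with covariance $\sigma^2I$ and means $G,F$ are within $\|G-F\|/\sigma$. Hence, for $s\sim\mu$, the law of $G(s)+\sigma Z$ is within $\varepsilon$ of $\tilde O$.

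We realize this law by a sparse version of the Gaussian integral transform (Hubbard, 1959). Define a centered Gaussian vector by the following rules. Each coordinate uses one new independent standard normal.

1. Take a standard normal $u_e$ for each grid bond $e$, and a standard normal $\xi_j$ for each output spin $j$.
2. For each spin $j$, put $H_j=\sum_{e\ni j}\alpha_{ej}u_e+\xi_j+\text{noise}$, omitting $\xi_j$ if $j$ is not an output. Choose $|\alpha_{ej}|\le1$ with $\alpha_{ei}\alpha_{ej}=J_{ij}$ for $e=\{i,j\}$. Choose the noise variance in $[1,6]$ so that $\mathrm{Var}H_j=6$.
3. Build a complete binary tree on the $\xi_j$ of each group. Each parent is the average of its children plus noise of variance $d^2=(\sigma^2\theta^2/M^2-1/k)/(2-2/k)$. Rescale the root of group $i$ by $M/\theta$ and call it $O_i$.

Regard $J$ as a symmetric matrix with zero diagonal. By construction,

$$\mathrm{Cov}(H)=6I+J,\qquad\mathrm{Cov}(O)=\sigma^2I,\qquad\mathrm{Cov}(O,H)\,s=G(s).\tag{16}$$

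Put the $H_j$ in the second layer and all other coordinates in the first. The precision matrix has no entries joining two distinct $H_j$. For each nonzero entry $a_{ij}$ joining two units of the first layer, add to the second layer a coordinate $z=\alpha x_i+\alpha'x_j+\text{standard noise}$, where $\alpha\alpha'=-a_{ij}$ and $|\alpha|=|\alpha'|$. Its energy $\frac12(z-\alpha x_i-\alpha'x_j)^2$ cancels the lateral connection, and Equation 16 is unaffected.

Let $a$ be the final precision matrix and $\Sigma=a^{-1}$. Then $a=W^TW$, where $W$ maps the coordinates to the standard normals that define them. The matrix $W$ has $O(1)$ nonzero entries in each row and column. These are polynomially bounded in $M/\sigma$, because $d$ is of order $\sigma/M$. The averaging operator of a tree has norm at most $2^{-1/2}$, so its powers are summable. All the other rules are sparse maps of bounded depth. Thus $\|W^{-1}\|$ is also polynomially bounded in $M/\sigma$.

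Let $\mathcal H$ index the $H_j$. Set $b=a\bar x$, where $\bar x$ equals $h$ on $\mathcal H$ and zero elsewhere. This defines an RDN with the stated degree and $\kappa$. Its limit density is

$$\pi(x)\propto\sum_s\exp\big(-\tfrac12(x-\bar x)^Ta(x-\bar x)+s^Tx\big).\tag{17}$$

The term for $s$ is $\mathcal N(\bar x+\Sigma s,\Sigma)$, with mass proportional to $\exp(s^Th+\frac12s^T(6I+J)s)$, and hence to $\mu(s)$. By Equation 16, the observable marginal is exactly the law of $G(s)+\sigma Z$.

It remains to bound $\tau$, which we do by decomposing the mixture (cf. Ge, Lee & Risteski, 2018). If $s,s'$ differ in one spin, their components have chi-square divergence $\exp((s-s')^T\Sigma(s-s'))-1=e^{24}-1$. So $g(s)=\mathrm E(f\mid s)$ satisfies $(g(s)-g(s'))^2\le e^{24}\mathrm{Var}(f\mid s)$. Equation 5 and the Gaussian Poincaré inequality give

$$\mathrm{Var}_\pi f=\mathrm E\,\mathrm{Var}(f\mid s)+\mathrm{Var}_\mu g\le\big(1+e^{24}N_0\tau(\mu)\big)\|\Sigma\|\,\mathrm E_\pi\|\nabla f\|^2.\tag{18}$$

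This proves Equation 15.

[⇐] : $\mathcal D\subset\mathcal F$. This direction is the usual discretization argument (cf. Dalalyan, 2017). Here "polynomial" refers to $N$, $\kappa$, $\tau$ and $1/\varepsilon$. By Equation 3, the network started at zero is within $\varepsilon/4$ of $\pi$ at a polynomial time $T$.

Run the Euler scheme up to time $T$, with step $\delta\le1/(2\kappa)$. Its second moments are polynomially bounded, uniformly in $\delta$, because $\|I-\delta a\|\le1$ and the rest of the drift has norm at most $(\kappa+1)\sqrt N$. The drift is $(\kappa+1)$-Lipschitz. Girsanov's formula therefore bounds the relative entropy of the interpolated scheme with respect to the diffusion by $\delta$ times a polynomial. By Pinsker's inequality, an inverse polynomial $\delta$ costs at most $\varepsilon/4$.

After the last step, the observables have the form $G+\sigma Z$, where $\sigma=\sqrt{2\delta}$ and $G$ depends only on the earlier increments. By Chebyshev's inequality, clipping $G$ to a polynomial range $[-M,M]^n$ costs at most $\varepsilon/4$.

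Finally, an error made at any step is amplified by at most $e^{(\kappa+1)T}$. Polynomially many coins per Gaussian increment and digits per operation thus suffice to compute an $F\in[-M,M]^n$ coupled to the clipped $G$ with $\mathrm E\|F-G\|\le\sigma\varepsilon/4$. This costs the last $\varepsilon/4$. $\square$

## 7. DISCUSSION

The equivalence of feedback and feedforward models found by Marks and Movellan extends to arbitrary nonlinear computations, once we allow a small error, extra unobserved units and polynomial overhead. The feedback network needs no annealing schedule, external clock or prepared initial state. On the square grid, with a fixed rate of output noise, the weights required are exactly those above Onsager's critical value.

The results have three limitations. The polynomials are large, and our exponent for grid machines grows as $\beta$ approaches $\beta_c$. The theorems concern the free-running network, and they do not bound its settling time when observable units are clamped. They also establish only that suitable weights exist. Whether contrastive divergence, or another local learning rule, can find weights that are both accurate and fast remains open.
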